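\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\fC}{\mathfrak C}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\tr}{tr}

\title[The Price of Finite Memory]{The Price of Finite Memory in Scalar Stochastic Recursive Control with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study recursive optimal control of a scalar stochastic differential delayed equation with additive noise and with pointwise and distributed delays. The coefficients are nonlinear and smooth with bounded derivatives, and the Hamiltonian has a smooth nondegenerate maximizer. A controller sees the present state and has at most $e^B$ internal states, but is otherwise arbitrary. We determine the limit of $B^p$ times its smallest possible loss of utility. Here $p=1$ in general, $p=3$ if the maximizer does not involve the pointwise delay, and $p=5$ if there is only distributed delay and the maximizer does not involve it. The limit is a universal constant times the value of a stochastic allocation problem, which prescribes what to forget and when. It is positive unless an explicit sensitivity process vanishes. The same exponents hold for nonlinear feedbacks of $B$-dimensional linear filters, with an exact constant when the Hamiltonian is affine in the pointwise delay. As an application, we find that a problem whose HJB equation is finite dimensional can need more memory than one whose HJB equation is not reduced by the moving average.
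\end{abstract}

\maketitle

\section{Introduction}

A system governed by a stochastic differential delayed equation (SDDE) has a path segment as its state. An optimal feedback is then a function of infinitely many variables, which no physical controller can store. Much of the work on such systems therefore looks for finite descriptions of the past.

One line of research asks for an exact reduction. Following Kolmanovskii and Maizenberg \cite{KM73} and Elsanosi et al.\ \cite{EOS00}, Larssen and Risebro \cite{LR03} gave conditions under which the value function depends only on the present state $X(t)$ and one moving average $X_1(t)$. The Hamilton--Jacobi--Bellman (HJB) equation is then finite dimensional. Shi and Zhang \cite{SZ13} carried this program over to recursive utilities, which are given by backward stochastic differential equations (BSDEs); see \cite{EPQ97}.

The conditions for exact reduction are exceptional. Moreover, even when they hold, updating $X_1(t)$ requires the delayed value $X(t-\delta)$, and supplying that value requires the whole segment. So a finite dimensional HJB equation does not yet give a finite controller. In this paper we ask how much utility a finite description of the past must lose, when the description is chosen in the best possible way.

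Error estimates are known for particular schemes, such as time discretization (Fischer and Nappo \cite{FN08}) and Laguerre filters for distributed delays (Federico and Tankov \cite{FT15}). Han and Hu \cite{HH21} studied recurrent neural controllers numerically. For linear time-invariant delay systems, Glover et al.\ \cite{GLP90} found asymptotics of Hankel singular values, which govern rational approximation. Information constraints in control are treated by Fox and Tishby \cite{FoxT16} and Kostina and Hassibi \cite{KH19}, and finite-state controllers of finite partially observed models by Kutay et al.\ \cite{KES26}. Memory bounds for counting over a sliding window are given in \cite{DGIM02,FM26}. We know of no earlier lower bound for all finite-state controllers of a nonlinear SDDE, and of no sharp constant.

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\F,\PP)$, with augmented filtration $(\F_t)$. Fix $T>\delta>0$, $\lambda\in\R$, and a deterministic $\varphi\in C([-\delta,0])$. Put $T'=T-\delta$. Let $X=\varphi$ on $[-\delta,0]$ and $X(t)=\varphi(0)+W(t)$ for $t\ge0$. For a path $\omega$, write
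\[
\omega_1(t)=\int_{-\delta}^0e^{\lambda r}\omega(t+r)\,dr,\qquad \Xi_t(\omega)=\big(\omega(t),\omega_1(t),\omega(t-\delta)\big).
\]
A control $u$ is a progressive process with values in a compact interval $\U$. We use the weak formulation. Girsanov's theorem gives a measure $\PP^u$ and a $\PP^u$-Brownian motion $W^u$ with
\begin{equation}\label{state}
dX(t)=b(t,\Xi_t(X),u(t))\,dt+dW^u(t).
\end{equation}
The recursive cost is $J(u)=-Y^u(0)$, where
\begin{equation}\label{utility}
\left\{\begin{aligned}
-dY^u(t)&=f(t,\Xi_t(X),Y^u(t),Z^u(t),u(t))\,dt-Z^u(t)\,dW^u(t),\\
Y^u(T)&=\phi(X(T),X_1(T)).
\end{aligned}\right.
\end{equation}
The unconstrained value is $V=\inf_uJ(u)$.

\begin{definition}\label{memory}
An adapted family $(M_s)_{0\le s\le T}$ is a \emph{memory} for $u$ if, for all $s\le t$, both $M_t$ and $u|_{[s,T]}\in L^2$ are almost surely Borel functions of $M_s$ and $X|_{[s,T]}$. We write $u\in\mathcal U_B$ if $u$ has a memory in which every $M_s$ takes at most $e^B$ values. We write $u\in\mathcal U_B^{\lin}$ if $u$ has a memory in which every $M_s$ consists of at most $B$ integrals $\int_0^sh\,dX$, with deterministic $h\in L^2$ that may depend on $s$.
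\end{definition}

The clock, the present state and all computation are free. The class $\mathcal U_B$ contains every algorithm that keeps $B/\log2$ bits. The class $\mathcal U_B^{\lin}$ contains every measurable feedback of a time-varying linear filter of dimension $B$, including stored samples and Laguerre filters.

\medskip
\noindent{\bf Problem (FM).} The \emph{finite memory problem} is to determine, as $B\to\infty$,
\[
\cL(B)=\inf_{u\in\mathcal U_B}J(u)-V,\qquad \cL^{\lin}(B)=\inf_{u\in\mathcal U^{\lin}_B}J(u)-V .
\]

Our main contribution is Theorem \ref{main}. Under the smoothness and nondegeneracy assumptions (H1) and (H2) below, a problem of class $m\in\{0,1,2\}$ satisfies
\[
\lim_{B\to\infty}B^{2m+1}\cL(B)=c_m\,\fC(w),\qquad c_0=\frac2{\pi^2},\quad c_1=\frac{32}{3\pi^4},\quad c_2=\frac{1458}{5\pi^6}.
\]
The class records how directly the delay enters the Hamiltonian. The random weight $w$ is computed from the unconstrained problem, and $\fC(w)$ is the value of a stochastic allocation problem. The theorem gives the same exponents for $\cL^{\lin}$. It also gives the exact constant for $\cL^{\lin}$, except when $m=1$ and the Hamiltonian is not affine in the pointwise delay.

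Two facts drive the proof. First, the nonlinear optimal feedback can be recovered from a short summary of the path, up to one linear functional of the piece that is about to leave the window. Second, this dependence is triangular in time. The chain rule for mutual information therefore extracts an allocation from any controller, including one that tries to store information in the state by steering it.

Several tools come from source coding. The numbers $c_m$ are the quantization constants of integrated Brownian motion found by Luschgy and Pag\`es \cite{LP04}. Allocation of bits according to a random weight appears in Dereich's offline coding of diffusions \cite{De04}. Lemma \ref{gauss} adapts the tilted information argument of Kostina and Verd\'u \cite{KV12} and the successive refinement of Equitz and Cover \cite{EC91}.

Section 2 describes how the optimal feedback depends on the past. Section 3 states and proves the main theorem. Section 4 applies it to exactly reducible problems and computes the constants in an example. Section 5 concludes.

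\section{Preliminaries and the Optimal Feedback}

Write $\bx=(x,x_1,x_2)$ and introduce the Hamiltonians
\[
G(t,\bx,y,z,u)=z\,b(t,\bx,u)+f(t,\bx,y,z,u),\qquad H=\max_{u\in\U}G .
\]

\noindent(H1)\quad The functions $b,f,\phi$ are smooth, and each of their partial derivatives of positive order is bounded.

\medskip
Fix $u_0\in\U$, and put $b_0=b(\cdot,u_0)$ and $H^0=H-zb_0$. Under $\PP^{u_0}$, equation \eqref{utility} has the generator $G-zb_0$, which is Lipschitz in $(y,z)$. It is therefore well posed \cite{EPQ97}.

Let $\mathbb B$ be the space of bounded Borel paths on $[-\delta,T]$ with the supremum norm $\|\cdot\|$, and let $W^0$ be a Brownian motion. Let $X^{t,x,\omega}$ equal $\omega\in\mathbb B$ before time $t$, and solve $dX=b_0(s,\Xi_s(X))ds+dW^0$ from $X(t)=x$. The noise is additive, so by Gronwall's inequality this process is a smooth function of $(x,\omega,W^0)$, with bounded derivatives of every positive order. In Lemmas \ref{lip}--\ref{variation}, $X$ stands for $X^{t,x,\omega}$. Solve
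\begin{equation}\label{bsde}
-dY=H^0(s,\Xi_s(X),Y,Z)\,ds-Z\,dW^0,\qquad Y(T)=\phi(X(T),X_1(T)),
\end{equation}
and set $v(t,x,\omega)=Y(t)$. This depends on $\omega$ only through $\omega|_{[t-\delta,t)}$. By uniqueness, $Y(s)=v(s,X(s),X)$. The next two lemmas are of a familiar type (compare \cite{FMT10}), and we prove the versions that we need.

\begin{lemma}\label{lip}
Under (H1), $|Z|\le L_0$, where $L_0$ depends only on $T,\delta,\lambda$ and the Lipschitz constants of $b,f,\phi$ in $(\bx,y)$. Moreover, $v(t,\cdot,\cdot)$ is Lipschitz for $|x|+\|\omega\|_{L^1}$, uniformly in $t$.
\end{lemma}

\begin{proof}
We use the following observation.

$(*)$ If an It\^o process $A$ with square integrable coefficients is, at each time of an interval, a $c$-Lipschitz function of $W^0$ for the supremum norm, then its diffusion coefficient is bounded by $2c$ on that interval.

Indeed, Doob's inequality gives $\operatorname{Var}(A(s')|\F_s)\le4c^2(s'-s)$. Sums of these conditional variances along partitions converge to the quadratic variation.

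Now truncate $z$ in $H^0$ at a large level, so that the generator is Lipschitz in all of $(\bx,y,z)$. Let $c(t)<\infty$ be the least common Lipschitz constant of the $v(s,\cdot,\cdot)$, $s\ge t$, for $|x|+\|\omega\|$. By $(*)$, $|Z(s)|\le Cc(s)$. The function $H^0$ is Lipschitz in $\bx$ with constant $C(1+|z|)$. Linearize the difference of two equations \eqref{bsde}, and remove its $z$-term by Girsanov's theorem. This gives $c(t)\le C+C\int_t^Tc(s)ds$. Hence $|Z|\le L_0$, and a truncation above $L_0$ has no effect. With $Z$ bounded, the same linearization gives the $L^1$ estimate.
\end{proof}

From now on we also make the following assumption.

\medskip
\noindent(H2)\quad For some $L>L_0$ and $c>0$ there is a smooth $\U$-valued function $\hat u(t,\bx,y,z)$ on $\{|z|\le L\}$, with bounded derivatives, such that
\[
G_u(\cdot,\hat u)=0,\qquad G(\cdot,\hat u)-G(\cdot,u)\ge c|u-\hat u|^2\quad(u\in\U).
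\]
For example, let $b=b_1(t,\bx)+u$ and $f=f_1(t,\bx,y,z)-u^2/2$, with $b_1,f_1,\phi$ as in (H1). Then (H2) holds with $\hat u=z$ and $\U=[-L,L]$, for every large $L$.

Call a function $F(s,\omega;\mathbf y)$, with $\mathbf y$ in a Euclidean space, \emph{regular} if its $\mathbf y$-derivatives of each positive order are bounded and, for every $\alpha\in(0,1)$,
\[
|F(s,\omega;\mathbf y)-F(s',\omega';\mathbf y)|\le C_\alpha R\,\big(|s-s'|+\|\omega-\omega'\|_{L^2}\big)^\alpha .
\]
Here $R=1+|\mathbf y|+\|\omega\|+\|\omega'\|$. The $\mathbf y$-derivatives of a regular function are regular. This follows from the interpolation inequality $\|\nabla g\|\le C_k(\|g\|+\|g\|^{1-1/k}\|\nabla^kg\|^{1/k})$ on unit balls, with $k$ large.

\begin{lemma}\label{smooth}
The function $v(t,\cdot,\cdot)$ is smooth on $\R\times\mathbb B$, and its derivatives of each positive order are bounded uniformly in $t$. It is regular with $\mathbf y=x$, and $Z(s)=v_x(s,X(s),X)$.
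\end{lemma}

\begin{proof}
Let $\Delta^k$ denote a mixed difference in $(x,\omega)$ with increments $h_1,\dots,h_k$. We show by induction that
\begin{equation}\label{diff}
|\Delta^kY(s)|^2+\E\Big[\int_s^T|\Delta^kZ|^2dr\,\Big|\,\F_s\Big]\le C_k\prod_i\|h_i\|^2 .
\end{equation}
The bounds of orders less than $k$ imply that the differences of $Y$ of orders $1,\dots,k-2$ are Lipschitz in $W^0$. By $(*)$, the differences of $Z$ of these orders are bounded by a constant times the corresponding products of the $\|h_i\|$.

Interpolate the $2^k$ values of $(\Xi,Y,Z)$ multi-affinely and apply the chain rule to $H^0$. Then $(\Delta^kY,\Delta^kZ)$ solves a linear BSDE with bounded coefficients and terminal value $O(\prod\|h_i\|)$. Its free term is bounded by a sum of $C|\Delta^k\Xi|$ and of products of lower differences. In each product at most two factors are not known to be bounded, and these are differences of $Z$ of order $k-1$. By \eqref{diff} and Cauchy--Schwarz, the time integral of the absolute free term has conditional means $O(\prod\|h_i\|)$. By the energy inequality, its conditional second moments are $O(\prod\|h_i\|^2)$. The conditional $L^2$ estimate for BSDEs now gives \eqref{diff}. Bounded differences of all orders give the smoothness.

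For $s<s'$ and $X=X^{s,x,\omega}$, we have $v(s,x,\omega)=\E v(s',X(s'),X)+O(R(s'-s))$. By Lemma \ref{lip}, we may replace $(X(s'),X)$ by $(x+W^0(s')-W^0(s),\omega)$ with an error of the same order. Taylor's formula in $x$ then gives $|v(s',x,\omega)-v(s,x,\omega)|\le CR(s'-s)$. Thus $v$ is regular. This bound also identifies the covariation of $v(s,X(s),X)$ and $W^0$ as $\int v_x\,ds$.
\end{proof}

\begin{definition}
Every problem is of \emph{class $0$}. It is of \emph{class $1$} if $\hat u$ does not depend on $x_2$. It is of \emph{class $2$} if $H$ does not depend on $x_2$ and $\hat u$ depends on neither $x_1$ nor $x_2$.
\end{definition}

The example after (H2) is of class 1, and it is of class 2 if $x_2$ is absent. Fix a class $m$ of the problem. We shall sometimes refer to the condition
\begin{equation}\label{affine}
m\ne1\quad\text{or}\quad H_{x_2x_2}=0 .
\end{equation}
It holds, in particular, if $b$ and $f$ are affine in $x_2$, as in \cite{SZ13}.

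In the following definitions, functions of $(t,\bx,y,z)$ are evaluated at the point $(t,x,\omega_1(t),\omega(t-\delta),v,v_x)$. Define the feedback $\bu(t,x,\omega)=\hat u$, the operator
\[
\mathcal DF=\hat u_yF+\hat u_z\,(F_x+F_yv_x+F_zv_{xx}),
\]
and the \emph{sensitivity}
\begin{equation}\label{kappa}
\kappa(t,x,\omega)=\begin{cases}\hat u_{x_2},&m=0,\\ e^{-\lambda\delta}\hat u_{x_1}+\mathcal DH_{x_2},&m=1,\\ e^{-\lambda\delta}\,\mathcal DH_{x_1},&m=2.\end{cases}
\end{equation}
The functions $\bu$, $\hat u_{x_i}$, $\mathcal DH_{x_i}$ and $\kappa$ are bounded and Lipschitz in $(x,\omega)$.

\begin{lemma}\label{variation}
If $\eta\in\mathbb B$ vanishes outside $[t-\delta,t)$, then
\begin{equation}\label{Du}
\begin{aligned}
D_\omega\bu[\eta]={}&\hat u_{x_2}\eta(t-\delta)+\hat u_{x_1}\eta_1(t)+\Psi_0\eta_1(T)\\
&+\int_t^T\big\{\Psi_1(s,\omega(s-\delta))\eta_1(s)+\Psi_2(s,\omega(s-\delta))\eta(s-\delta)\big\}ds .
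\end{aligned}
\end{equation}
The $\Psi_i$ also depend on $(t,x,\omega)$ and are bounded. For $i=1,2$, the following hold.
\begin{itemize}
\item[(i)] $\Psi_i(s,x_2)$ has bounded $x_2$-derivatives, and $\Psi_i(t,\omega(t-\delta))=\mathcal DH_{x_i}$.
\item[(ii)] $\Psi_i$ is H\"older of order $3/4$ in $s$, with constant $CR$ for $\mathbf y=(x_2,x)$. If $m\ge1$, the same holds in $\omega$ for the $L^2$ norm.
\item[(iii)] If $H_{x_2x_2}=0$, then $\Psi_2$ does not depend on $x_2$. If $m=2$, then $\Psi_2=0$ and $\Psi_1$ does not depend on $x_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Equation \eqref{bsde} reads $-dY=H\,ds-Z\,dX$, with $(Y,Z)=(v,v_x)(s,X(s),X)$. The laws of the processes $X^{t,x,\omega+\theta\eta}$ on $[t,T]$ are equivalent. Hence this identity also holds along the paths $X+\theta\eta$. Differentiate it at $\theta=0$ and solve the resulting linear BSDE. Then $D_\omega v[\eta]$ is given by the terms of \eqref{Du} that contain the $\Psi_i$, with $\Psi_i$ replaced by
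\[
\psi_0=\E[\gamma(T)\phi_{x_1}],\qquad \psi_i(s,x_2)=\E\big[\gamma(s)F_i(s,X;x_2,X(s))\big].
\]
Here $d\gamma=\gamma(H^0_y\,ds+H^0_z\,dW^0)$, $\gamma(t)=1$, and
\[
F_i(s,\omega;x_2,x)=H_{x_i}\big(s,x,\omega_1(s),x_2,v(s,x,\omega),v_x(s,x,\omega)\big).
\]
The function $F_i$ is bounded and regular.

We claim that $\psi_1,\psi_2$ are regular in $(s,\omega;x_2,x)$, uniformly in $t$. By Lemma \ref{smooth}, the coefficients of $\gamma$ and the variable $F_i(s,X;x_2,X(s))$ have bounded derivatives in $(x_2,x)$. This bounds the derivatives of $\psi_i$, and likewise those of $\psi_0$. A change of $\omega$ of $L^2$ norm $d$ changes $X|_{[t,T]}$ uniformly by $O(d)$. It thus changes $F_i$, and the coefficients of $\gamma$ in $L^2(ds)$, by quantities whose moment norms are $O(Rd^\alpha)$. Finally, let $s<s'$. Replacing $F_i(s',X;x_2,X(s'))$ by $F_i(s,X;x_2,X(s'))$ changes $\psi_i(s',x_2)$ by $O(R(s'-s)^\alpha)$. The function $F_i(s,X;x_2,\cdot)$ is $\F_s$-measurable and has bounded derivatives, so It\^o's formula bounds the remaining difference from $\psi_i(s,x_2)$ by $CR(s'-s)$. This proves the claim.

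The chain rule now gives \eqref{Du} with $\Psi_i=\hat u_y\psi_i+\hat u_z\partial_x\psi_i$, and (i)--(iii) follow.
\end{proof}

Write $\I\eta(r)=\int_r^\infty\eta$, and let $\I^0$ be the identity. The next lemma compares a change of the path at the far edge of the window with a change in its interior.

\begin{lemma}\label{local}
Let $I=[r_0,r_1]\subset[0,t]$ have length at most $\ell\le1$, and let $\eta=\omega'-\omega$ vanish outside $I$. Let $h\ge\sqrt\ell$ bound $|\omega-\omega(r_0)|$ and $|\omega'-\omega(r_0)|$ on $I$. Put $\Delta=\bu(t,x,\omega')-\bu(t,x,\omega)$, and let $\lesssim$ hide a fixed polynomial in $|x|,\|\omega\|,h$.
\begin{itemize}
\item[(i)] If $r_0\le t-\delta<r_1\le T'$, then $|\Delta-\kappa(t,x,\omega)\,\I^m\eta(t-\delta)|\lesssim\ell^mh^2$.
\item[(ii)] Let $r_0>t-\delta$ and $T'\notin(r_0,r_1)$. If the integrals of $\eta$ against $1,r,e^{\lambda r}$ are at most $\eps$ in modulus, then $|\Delta|\lesssim\ell^mh^2+\eps$. This improves to $|\Delta|\lesssim\ell^mh^{5/2}+\eps$ if \eqref{affine} holds, or if $\int_I(\omega-\omega(r_0))^2$ and $\int_I(\omega'-\omega(r_0))^2$ differ by at most $\eps$.
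\end{itemize}
\end{lemma}

\begin{proof}
Integrate \eqref{Du} along $\omega+\theta\eta$, $0\le\theta\le1$. Note that $|\eta|\le2h$ and $\ell\le\ell^{3/4}\le h^{3/2}$. For $s\ge t$, the number $\eta_1(s)$ equals $e^{-\lambda s}\int e^{\lambda r}\eta\,dr$ if $s\le r_0+\delta$, and it vanishes if $s\ge r_1+\delta$. In between,
\begin{equation}\label{eta1}
\eta_1(s)=e^{-\lambda\delta}\I\eta(s-\delta)+O(\ell^2h).
\end{equation}

(i) Here $\eta_1(T)=0$, and only $s\in[t,r_1+\delta]$ contributes. For such $s$, the coefficients $\Psi_i$ and $\hat u_{x_i}$ differ by $\lesssim h$ from the values of $\mathcal DH_{x_i}$ and $\hat u_{x_i}$ at $(t,x,\omega)$. The term with $\hat u_{x_2}$ has size $h$, those with $\hat u_{x_1}$ and $\Psi_2$ have size $\ell h$, and the one with $\Psi_1$ has size $\ell^2h$. In class $m$, the terms larger than $\ell^mh$ are absent. By \eqref{eta1} and \eqref{kappa}, those of size $\ell^mh$ add up to $\kappa\,\I^m\eta(t-\delta)$ with error $\lesssim\ell^mh^2$. The smaller terms are within this error.

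(ii) Up to $O(\eps)$, only the integral over $I+\delta$ remains, and only if $r_1\le T'$. For $m=0$ it is $O(\ell h)$, which suffices.

For $m=2$, freeze $\Psi_1$ at $s=r_0+\delta$ and use \eqref{eta1}. The error is $\lesssim\ell^{3/4}\ell^2h\le\ell^2h^{5/2}$. What is left is a bounded multiple of $\int_I\I\eta=\int(r-r_0)\eta\,dr=O(\eps)$.

For $m=1$, the term with $\Psi_1$ is $O(\ell^2h)$. Freeze $\Psi_2$ at the time $r_0+\delta$ and at the path $\omega$, and expand it to first order in $x_2$ around $\omega(r_0)$. Since $\|\eta\|_{L^2}\le2h^2$, this changes $\Psi_2$ by $\lesssim h^{3/2}$ and the integral by $\lesssim\ell h^{5/2}$. After integration in $\theta$, what is left is
\[
\Psi_2\int_I\eta+\frac{\partial_{x_2}\Psi_2}2\int_I\big[(\omega'-\omega(r_0))^2-(\omega-\omega(r_0))^2\big].
\]
The first term is $O(\eps)$. The second is always $O(\ell h^2)$, and it is $O(\eps)$ under either additional hypothesis.
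\end{proof}

We return to the process $X$ of Section 1. From now on $\E$ is expectation under $\PP$. Put $u^*(t)=\bu(t,X(t),X)$, $\kappa(t)=\kappa(t,X(t),X)$ and $\Theta_t=(t,\Xi_t(X),v,v_x)$, with $v,v_x$ evaluated at $(t,X(t),X)$. Define
\begin{gather*}
a(t)=-G_{uu}(\Theta_t,u^*(t)),\qquad g^u(t)=H(\Theta_t)-G(\Theta_t,u(t)),\\
d\Gamma=\Gamma\,\big(H_y(\Theta_t)\,dt+H_z(\Theta_t)\,dW\big),\qquad\Gamma(0)=1 .
\end{gather*}
The process $\Gamma$ is the density of $\PP^{u^*}$ times the adjoint process $q$ of \cite{SZ13}. The processes $a$ and $\kappa$ are bounded and continuous. By (H2), $a\ge2c$ and
\begin{equation}\label{gap}
g^u\ge c|u-u^*|^2,\qquad g^u=\tfrac12a|u-u^*|^2+O(|u-u^*|^3).
\end{equation}

\begin{lemma}\label{loss}
{\bf(Loss Formula)} There are positive processes $\Gamma^u$ such that
\[
J(u)-V=\E\int_0^T\Gamma^ug^u\,dt .
\]
For some $q_0>1$, the variables $\sup_t\Gamma^u(t)$ are bounded in $L^{q_0}$, uniformly in $u$. If $J(u_k)\to V$, or if $u_k\to u^*$ in $dt\otimes\PP$-measure, then $\E\sup_t|\Gamma^{u_k}-\Gamma|\to0$.
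\end{lemma}

\begin{proof}
Let $\alpha^u$ and $\beta^u$ be the averages of $G_y$ and $G_z$, at the control $u$, over the segment from $(Y^u,Z^u)$ to $(v,v_x)$. Let $d\Gamma^u=\Gamma^u(\alpha^udt+\beta^udW)$ and $\Gamma^u(0)=1$. Under $\PP^{u_0}$, the difference $v-Y^u$ solves a linear BSDE with bounded coefficients $\alpha^u$, $\beta^u-b_0$ and free term $g^u$. Solving it and returning to $\PP$ gives $v(0,\varphi(0),X)-Y^u(0)=\E\int\Gamma^ug^u\,dt$. Since $g^u\ge0=g^{u^*}$, the formula follows.

We have $|\beta^u(t)|\le C(1+\sup_{r\le t}|X(r)|)$. For $1<q\le2$, the $q$th moment of the stochastic exponential of $\int\beta^udW$ is the mean of $\exp(\frac{q(q-1)}2\int|\beta^u|^2dt)$ under a law for which $X$ has drift $q\beta^u$. By Gronwall's inequality, $\|X\|$ has uniformly Gaussian tails under these laws. So the moment is bounded for $q$ near $1$, and Doob's inequality applies.

The variables $\sup_t|\log\Gamma^u|$ are bounded in $L^2$. Hence, by \eqref{gap}, $J(u_k)\to V$ implies $u_k\to u^*$ in measure. In that case stability of BSDEs gives $(\alpha^{u_k},\beta^{u_k})\to(H_y,H_z)$ in measure. Thus $\Gamma^{u_k}\to\Gamma$ uniformly in probability, and the $L^{q_0}$ bound completes the proof.
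\end{proof}

\section{The Price of Finite Memory}

Put $p=2m+1$ and
\begin{equation}\label{w}
w(t)=\tfrac12\Gamma(t)a(t)\kappa(t)^2,\qquad d_m=\frac1{p\,\pi^{p+1}},\qquad c_m=(p+1)(m+1)^pd_m .
\end{equation}
The process $w$ is continuous and has an integrable supremum.

\begin{definition}
An \emph{allocation} is a measurable random field $\rho(s,r)\ge0$, defined for $0\le r\le T'$ and $r\le s\le r+\delta$, which is $\F_s$-measurable, is nonincreasing in $s$, and satisfies $\int\rho(s,r)\,dr\le1$ almost surely for every $s$. We set
\[
\fC(w)=\inf_\rho\ \E\int_0^{T'}w(r+\delta)\,\rho(r+\delta,r)^{-p}\,dr .
\]
\end{definition}

Thus $\rho(s,r)\,dr$ is the share of the memory that is devoted at time $s$ to the path on $[r,r+dr]$. This piece is needed at time $r+\delta$. Its share may be cut as news about $w(r+\delta)$ arrives, but it cannot be restored. With $N_0=\lceil T'/\delta\rceil$ we have
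\begin{equation}\label{bounds}
N_0^{-p}\,\E\Big(\int_\delta^Tw^{1/(p+1)}dt\Big)^{p+1}\le\fC(w)\le\delta^p\,\E\int_\delta^Tw\,dt .
\end{equation}
For the upper bound, take $\rho=1/\delta$. For the lower bound, the constraints at $s=\delta,\dots,N_0\delta$ give $\int\rho(r+\delta,r)dr\le N_0$, and H\"older's inequality applies. The same bounds hold for the deterministic weight $\E w$.

\begin{theorem}\label{main}
{\bf(Price of Finite Memory)} Let (H1) and (H2) hold, and let the problem be of class $m$.
\begin{itemize}
\item[(a)] $\displaystyle\lim_{B\to\infty}B^p\cL(B)=c_m\,\fC(w)$.
\item[(b)] $d_m\fC(\E w)\le\liminf B^p\cL^{\lin}(B)\le\limsup B^p\cL^{\lin}(B)<\infty$. If \eqref{affine} holds, then $\lim B^p\cL^{\lin}(B)=d_m\fC(\E w)$.
\end{itemize}
Both constants are finite. They are positive unless $\kappa$ vanishes on $[\delta,T]$ almost surely.
\end{theorem}

The last two assertions follow from \eqref{bounds}. The proof of (a) and (b) needs three more lemmas.

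\subsection{Decomposition of the Optimal Control}

A \emph{mesh} is a number $\ell<\min(1,\delta/2)$ such that $T'/\ell$ is a positive integer. Put $t_j=j\ell$, and call $I_j=[t_{j-1},t_j)$ a \emph{cell}. Let $\bar X$ equal $\varphi$ before time $0$ and interpolate the values $X(t_j)$ linearly. The Brownian bridges $\beta_j=(X-\bar X)1_{I_j}$ are independent of each other and of $\bar X$. Define
\[
\zeta(r)=\I^m\beta_j(r)\quad(r\in I_j),\qquad A(t)=\bu(t,X(t),X-\beta_j)\quad(t-\delta\in I_j),
\]
with $\zeta(r)=0$ for $r<0$ and $A(t)=u^*(t)$ for $t<\delta$.

Fix $t<T$. For each cell begun before $t$, let $D_j$ be the path $X-X(t_{j-1})$ on $[t_{j-1},t_j\wedge t]$. Its five \emph{statistics} are its final value, its integrals against $1,r,e^{\lambda r}$, and $\int D_j^2$. Let $S(t)$ list these statistics for all such cells, rounded down to a lattice $\vartheta+\ell^4\mathbb Z$. Let $S^{\lin}(t)$ list the first four statistics, without rounding.

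We write $\cO(\ell^\alpha)$ for a variable whose $L^q(\PP)$ norm is at most $C_q\ell^\alpha$ for every $q<\infty$, uniformly in $t$ and $\vartheta$. An event is \emph{negligible} if its probability is $O(\ell^k)$ for every $k$.

\begin{lemma}\label{decomp}
We have
\[
u^*(t)=A(t)+\kappa(t)\zeta(t-\delta)+\cO(\ell^{m+1}),\qquad A(t)=\E[A(t)|S(t)]+\cO(\ell^{m+3/4}).
\]
Under \eqref{affine}, the second relation also holds with $S^{\lin}(t)$. Without \eqref{affine}, it holds with $S^{\lin}(t)$ and error $\cO(\ell^{m+1/2})$.
\end{lemma}

\begin{proof}
The first relation is Lemma \ref{local}(i) with $\eta=-\beta_j$ and $h=\cO(\ell^{1/2})$.

For the second we use Efron--Stein resampling. Given $S(t)$, the $D_i$ are independent. Let $A^{(i)}$ be obtained from $A(t)$ by resampling $D_i$ conditionally on its rounded statistics. The new path is again Brownian. After the $i$th cell it is shifted by at most $\ell^4$, which changes $A(t)$ by $O(\ell^4)$. If $t_{i-1}\le t-\delta$, the whole change is $O(\ell^4)$, because the cell is outside the window or its bridge has been removed. For the other cells, Lemma \ref{local}(ii) applies with $\eps=\ell^4$. Thus $A(t)-A^{(i)}=\cO(\ell^{m+5/4})$.

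Now $A(t)-\E[A(t)|S(t)]$ is the sum of the $O(1/\ell)$ martingale differences $\E[A(t)-A^{(i)}\,|\,S(t),D_1,\dots,D_i]$. Burkholder's inequality gives the claim. The proof for $S^{\lin}(t)$ is the same, with $A(t)-A^{(i)}=\cO(\ell^{m+1})$ if \eqref{affine} fails.
\end{proof}

Each of $\bar X$, $S(t)$ and $S^{\lin}(t)$ determines $X|_{[0,t]}$ up to $\cO(\ell^{2/5})$ in the supremum norm. Put $\bar\kappa(t)=\kappa(t,\bar X(t),\bar X)$. Since $\kappa$ is Lipschitz,
\begin{equation}\label{kapprox}
\sup_t|\bar\kappa-\kappa|=\cO(\ell^{2/5}),\qquad \E[\kappa(t)|S(t)]-\kappa(t)=\cO(\ell^{2/5}),
\end{equation}
and likewise for $S^{\lin}(t)$. Also $\zeta(r)=\cO(\ell^{m+1/2})$, and $\sup_{r<T'}|\zeta(r)|\le\ell^{m+2/5}$ outside a negligible event.

\subsection{Coding One Cell}

On each cell, $\zeta$ is $\ell^{m+1/2}$ times a time-rescaled copy of $\zeta^0=\I^m\beta$, where $\beta$ is a Brownian bridge on $[0,1]$. Let $\zeta^0=\sum\sigma_i\xi_ie_i$ be its Karhunen--Lo\`eve expansion, with $\sigma_i$ decreasing and $\xi_i$ independent standard normal. Integrating the sine series of $\beta$ gives an orthogonal series with coefficients $(\pi i)^{-m-1}$, plus a polynomial of degree less than $m$. This is a perturbation of finite rank, so $\sigma_i\sim(\pi i)^{-m-1}$. Put
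\[
\mathsf R(D)=\tfrac12\sum\log^+(\sigma_i^2/D),\qquad \mathsf E(D)=\sum\min(\sigma_i^2,D).
\]
For $D=(\pi N)^{-p-1}$ and $N\to\infty$, comparison with integrals gives
\begin{equation}\label{water}
\mathsf R\sim(m+1)N,\qquad \mathsf E-ND\sim\sum_{i>N}\sigma_i^2\sim d_mN^{-p},\qquad \mathsf E\sim c_m\mathsf R^{-p}.
\end{equation}
Below, $\mathrm I$ denotes mutual information with natural logarithms, and $|\cdot|_2$ is the $L^2$ norm in time.

\begin{lemma}\label{gauss}
(i) As $\nu\to\infty$, uniformly over random $\hat\zeta$ with $\mathrm I(\zeta^0;\hat\zeta)\le\nu$,
\[
\E\min\big\{\nu^p|\zeta^0-\hat\zeta|_2^2,\ (p+2)c_m\big\}\ge c_m-o(1).
\]

(ii) Fix $\eps>0$ and $0<\rho_-<\rho_+$. For large $K$ there are words $C_\rho$, $\rho\in[\rho_-,\rho_+]$, which can be computed from any approximations within $K^{-5}$ of the first $O(K)$ coordinates $\sigma_i\xi_i$. The word $C_\rho$ has at most $e^{(1+\eps)\rho K}$ possible values, and it is a function of $C_{\rho'}$ if $\rho<\rho'$. Outside an event of probability $O(e^{-c\sqrt K})$, each $C_\rho$ determines a function $\hat\zeta$ with $|\zeta^0-\hat\zeta|_2^2\le(1+\eps)c_m(\rho K)^{-p}$.
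\end{lemma}

\begin{proof}
(i) Choose $D$ with $\mathsf R(D)=\nu$, and set
\[
\jmath=\nu+\frac1{2D}\sum\min(\sigma_i^2,D)\,\xi_i^2,\qquad F=\jmath-\frac{|\zeta^0-\hat\zeta|_2^2}{2D}.
\]
For deterministic $\hat\zeta$ we have $\E e^F\le1$. Indeed, a coordinate with $\sigma_i^2>D$, together with its share of $\nu$, contributes the factor $1$. Any other coordinate contributes $\exp(\hat\zeta_i^2(\sigma_i^2-D)/2D^2)\le1$. Hence $\E e^{F^+}\le2$ under the product of the marginal laws. The entropy inequality gives $\E F^+\le\nu+\log2$ under the joint law.

The variable $\jmath$ has mean $\bar\jmath=\nu+\mathsf E/2D$ and variance $O(\nu)$. Therefore
\[
\E\min\big\{|\zeta^0-\hat\zeta|_2^2,\,2D\bar\jmath\big\}\ge2D\big(\bar\jmath-\E F^+-\E|\jmath-\bar\jmath|\big)\ge\mathsf E-O(D\sqrt\nu).
\]
By \eqref{water}, $D\sqrt\nu=o(\mathsf E)$ and $2D\bar\jmath\sim(p+1)\mathsf E$. This proves (i).

(ii) Store the first $\sqrt K$ coordinates, rounded to multiples of $K^{-5}$ and truncated at $\pm K$. This takes $e^{o(K)}$ values. Fix a small $\eta>0$, and split the other indices into consecutive bands of the form $(N,\lceil(1+\eta)N\rceil]$. Consider a band with $k$ coordinates and largest variance $\bar\sigma^2$. Outside an event of probability $e^{-ck}$, its coordinate vector lies in the ball of squared radius $(1+\eta)k\bar\sigma^2$. So does the approximate vector, for indices $O(K)$.

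By Rogers' theorem \cite{Ro63}, the unit ball of $\R^k$ can be covered by $e^{k\eta(1+o(1))}$ balls of radius $e^{-\eta}$. Iterating this covering assigns to the vector a sequence of indices, each of which shrinks the radius by $e^{-\eta}$. Let $\mathsf R(D)=\rho K$, and let $C_\rho$ contain the first $\lceil(2\eta)^{-1}\log^+(\bar\sigma^2/D)\rceil$ indices of each band. The words are nested and involve $O(K)$ coordinates. Variances within a band agree up to a factor $1+O(\eta)$. So the logarithm of the number of words is at most $(1+O(\eta))\mathsf R(D)$, and the squared error is at most $(1+O(\eta))\mathsf E(D)$.
\end{proof}

\subsection{Allocations on a Grid}

For a mesh $\tau$, put $s_k=k\tau$ and call $J_j=[s_{j-1},s_j)$ a \emph{block}. Put $j^*=j-1+\lfloor\delta/\tau\rfloor$. Then $s_{j^*}$ is the last grid time not after $s_{j-1}+\delta$, when block $j$ is first needed. A \emph{grid allocation} is a family of $\F_{s_k}$-measurable variables $\rho_{k,j}\ge0$, for $1\le j\le T'/\tau$ and $j\le k\le j^*$, that is nonincreasing in $k$ and satisfies $\tau\sum_j\rho_{k,j}\le1$.

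\begin{lemma}\label{grid}
(i) The infimum over grid allocations of $\E\sum_j\tau w(s_j+\delta)(\rho_{j^*,j}+\eps)^{-p}$ has lower limit at least $\fC(w)$, when first $\tau\to0$ and then $\eps\to0$.

(ii) For every $\eps>0$ there are a mesh $\tau$, constants $0<\rho_-<\rho_+$, and nonincreasing adapted processes $\rho_j(s)\in[\rho_-,\rho_+]$, $s_{j-1}\le s\le s_j+\delta$, with the following properties. They change only at grid times, and they equal final values $\rho_j^*$ from $s_{j^*}$ on. They are functions of rounded and truncated samples of $X$ at finitely many fixed times. Finally,
\[
\tau\sum_j\rho_j(s)\le1+\eps,\qquad \E\sum_j(\rho_j^*)^{-p}\int_{J_j+\delta}w\,dt\le\fC(w)+\eps .
\]

Both statements also hold for $\E w$, with deterministic $\rho_j$ in (ii).
\end{lemma}

\begin{proof}
(i) For $r\in J_{j+1}$ and $s\in[s_k,s_{k+1})\cap[r,r+\delta]$, put $\rho(s,r)=\eps+\min(\rho_{k\wedge j^*,j},1/\eps)$. For $r\in J_1$, put $\rho=\eps$. At each time $s$, the points $r$ with $k>j^*$ fill a length of at most $2\tau$. Hence $\rho/(1+\eps\delta+2\tau/\eps)$ is an allocation. On $J_{j+1}$ we have $\rho(r+\delta,r)^{-p}\le(\rho_{j^*,j}+\eps)^{-p}+\eps^p$. The claim follows from the continuity of $w$.

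(ii) Take a nearly optimal allocation. For the weight $\E w$, replace it by its mean, using Jensen's inequality. Add a small constant and truncate from above. This gives $\rho\in[\rho_-,\rho_+]$ with budget $1+\eps/2$ and cost at most $\fC(w)+\eps/2$. Put $\rho_j(s)=\rho_+$ for $s<s_j$, and
\[
\rho_j(s)=\frac1\tau\int_{J_j}\rho(s_{k\wedge j^*},r)\,dr\qquad\text{for }s\in[s_k,s_{k+1}),\ k\ge j .
\]
At each time, all but two of the current blocks satisfy $j\le k\le j^*$. So the budget is at most $1+\eps/2+2\rho_+\tau$. Monotonicity and Jensen's inequality give $(\rho_j^*)^{-p}\le\tau^{-1}\int_{J_j}\rho(r+\delta,r)^{-p}dr$. Thus both inequalities hold strictly for small $\tau$.

For $j\le k\le j^*$, replace $\rho_j(s_k)$ by its conditional expectation given the samples $X(i2^{-N})$, $i2^{-N}\le s_k$, rounded down to $2^{-N}\mathbb Z$ and truncated at $\pm N$. Then take running minima in $k$. These operations preserve the budget bound. As $N\to\infty$, the costs converge by martingale convergence.
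\end{proof}

\subsection{Lower Bounds}

Choose a mesh $\ell$ of order $B^{-19/20}$, and put $K=B\ell$. Whenever a fixed mesh $\tau$ is also present, we take $\tau/\ell$ to be an integer. Since $m\le2$, the quantities
\begin{equation}\label{small}
B^p\ell^{2m+3/2},\qquad B^p\ell^{3m+6/5},\qquad B^{-1}(\ell^{-1}+K)\log B
\end{equation}
are all bounded by negative powers of $B$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Let $u=u_B$ belong to $\mathcal U_B$ or $\mathcal U_B^{\lin}$, along a sequence $B\to\infty$. We may assume that $J(u)\to V$.

\emph{Step 1: a good control estimates $\zeta$.} Put $\tilde A=A$ in case (a), and $\tilde A(t)=\E[A(t)|S(t)]$ in case (b). Let $\hat\zeta(r)$ be the value of $(u-\tilde A)/\bar\kappa$ at $r+\delta$, truncated at $\pm\ell^{m+2/5}$. Let it be zero where $\bar\kappa=0$. By Lemma \ref{decomp} and \eqref{kapprox}, outside a negligible event,
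\[
|\bar\kappa(t)|\,|\hat\zeta-\zeta|(t-\delta)\le\min\big(|u-u^*|(t),C\ell^{2/5}\big)+\cO(\ell^{m+3/4}).
\]
By \eqref{gap}, $g^u\ge(1-o(1))\frac a2\min(|u-u^*|,C\ell^{2/5})^2$. Now use $\max(x-y,0)^2\ge(1-\eta)x^2-y^2/\eta$ for $x,y\ge0$, with $\eta=1/\log B$. By Lemma \ref{loss} and \eqref{small}, with probability tending to one,
\begin{equation}\label{reduce}
B^p\int_0^T\Gamma^ug^u\,dt\ge\int_0^{T'}\big(w(r+\delta)-o(1)\big)^+B^p|\hat\zeta-\zeta|^2dr-o(1).
\end{equation}
The terms $o(1)$ can be taken deterministic.

\emph{Step 2: finite-state controllers.} Use the notation of Lemma \ref{grid} with $\tau=\ell$. Freeze $\bar X$, so that $M_{t_k}$ is a function of the independent bridges $\beta_1,\dots,\beta_k$. Define
\[
K\rho_{k,j}=\mathrm I\big(\beta_j;M_{t_k}\,\big|\,\beta_{j+1},\dots,\beta_k\big)=\mathrm I\big(\beta_j;(M_{t_k},(\beta_i)_{i>j})\big).
\]
This is a function of $\bar X|_{[0,t_k]}$. By the chain rule, the sum over $j$ is at most the entropy of $M_{t_k}$, which is at most $B$. By Definition \ref{memory}, $M_{t_{k+1}}$ is a function of $M_{t_k}$, $\bar X$ and $(\beta_i)_{i>k}$. So $\rho_{k+1,j}\le\rho_{k,j}$ by the data processing inequality. Hence $(\rho_{k,j})$ is a grid allocation.

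On $I_j+\delta$, the process $A$ depends only on $\bar X$ and $(\beta_i)_{i>j}$, because earlier bridges have left the window. On the same interval, $u$ depends only on these variables and $M_{t_{j^*}}$. With $\bar X$ frozen, $\hat\zeta|_{I_j}$ therefore carries information at most $K\rho_{j^*,j}$ about $\beta_j$. Fix $\eps>0$ and set
\[
\chi_j=\min\Big\{\frac{B^p}{\ell}\int_{I_j}|\hat\zeta-\zeta|^2dr,\ (p+2)c_m\eps^{-p}\Big\}.
\]
After rescaling, the first entry is $K^p$ times a squared error on $[0,1]$. Lemma \ref{gauss}(i) with $\nu=(\rho_{j^*,j}+\eps)K$ gives, uniformly in $j$,
\[
\E[\chi_j|\bar X]\ge(c_m-o(1))(\rho_{j^*,j}+\eps)^{-p}.
\]

The family $\{w(t)\}$ is compact in $L^1$, and $\bar X\to X$ uniformly. Approximating by bounded continuous functionals, we get $\sup_t\E|w(t)-\E[w(t)|\bar X]|\to0$. Since the $\chi_j$ are bounded, \eqref{reduce} yields
\begin{align*}
B^p(J(u)-V)&\ge\E\sum_j\ell\,w(t_j+\delta)\chi_j-o(1)\\
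&\ge c_m\,\E\sum_j\ell\,w(t_j+\delta)(\rho_{j^*,j}+\eps)^{-p}-o(1).
\end{align*}
Lemma \ref{grid}(i) now gives the lower bound in (a).

\emph{Step 3: linear filters.} Fix a mesh $\tau$ and $\eps\in(0,1/2)$. Let $\mathcal H_j$ be the Gaussian space spanned by the bridges of the cells in $J_j$. Let $P_k$ be the orthogonal projection onto the span of the components of $M_{s_k}-\E[M_{s_k}|\bar X]$. Let $Q_{k,j}$ be its compression to $\mathcal H_j$. By Definition \ref{memory}, the range of $P_{k+1}$ lies in $\operatorname{ran}P_k\oplus\mathcal H_{k+1}$. So $Q_{k+1,j}\le Q_{k,j}$ for $j\le k$. As $\tr P_k\le B$, the numbers $\rho_{k,j}=\tr Q_{k,j}/(B\tau)$ form a deterministic grid allocation.

Fix $j$, and write $Q=Q_{j^*,j}$ and $\rho=\rho_{j^*,j}$. Let $\mathcal G$ be generated by $\bar X$, $M_{s_{j^*}}$ and the bridges after $s_{j^*}$. Given $\mathcal G$, the process $\zeta|_{J_j}$ is Gaussian. Its covariance has the same nonzero spectrum as $(1-Q)^{1/2}\Sigma(1-Q)^{1/2}$, where $\Sigma$ is an operator on $\mathcal H_j$ with eigenvalues $\ell^{p+1}\sigma_i^2$, each repeated $\tau/\ell$ times. Put
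\[
N=(\rho+\eps)K,\quad D=\Big(\frac{\ell}{\pi N}\Big)^{p+1},\quad \theta=\frac\eps D,\quad \Delta=\tr\min(\Sigma,D)-\frac{DN\tau}\ell .
\]
By \eqref{water}, $B^p\Delta\sim\tau d_m(\rho+\eps)^{-p}$, and $\theta\Delta\ge c'B$ for a constant $c'>0$.

Let $\psi$ be any $\mathcal G$-measurable element of $L^2(J_j)$. Gaussian integration gives
\[
\E e^{-\theta|\zeta-\psi|_2^2}\le\det\big(1+2\theta(1-Q)^{1/2}\Sigma(1-Q)^{1/2}\big)^{-1/2}\le e^{-(1-\eps)\theta\Delta}.
\]
For the second inequality, replace $\Sigma$ by $\min(\Sigma,D)$. Then use $\log(1+x)\ge(1-\eps)x$ on $[0,2\eps]$, and $\tr Q\le N\tau/\ell$. By Markov's inequality, $|\zeta-\psi|_2^2\le(1-2\eps)\Delta$ has probability at most $e^{-\eps c'B}$.

The function $\hat\zeta|_{J_j}$ is determined by $\mathcal G$ and $S(s_{j^*})$. Outside a negligible event, $S(s_{j^*})$ lies in a deterministic set with $\exp O(\ell^{-1}\log B)=e^{o(B)}$ elements. A union bound shows that $\int_{J_j}|\hat\zeta-\zeta|^2\ge(1-2\eps)\Delta$ with probability tending to one. By \eqref{reduce},
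\[
B^p(J(u)-V)\ge(1-2\eps)d_m\sum_j\tau\,\E\big[\inf_{J_j+\delta}w\big](\rho_{j^*,j}+\eps)^{-p}-o(1).
\]
Bound the sum by its infimum over grid allocations, and let $B\to\infty$, $\tau\to0$ and $\eps\to0$ in this order. Lemma \ref{grid}(i) for $\E w$ gives the lower bound in (b).
\end{proof}

\subsection{Construction of the Controllers}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Fix $\eps>0$ and the processes $\rho_j(s)$ of Lemma \ref{grid}(ii). Keep $\ell$ and $K$ as above.

\emph{Step 1: the memory.} Let $n$ be a large constant. The controller samples $X$ at intervals of at most $B^{-n}$, including all grid times and the times in Lemma \ref{grid}(ii). It stores the following items.
\begin{enumerate}
\item The finitely many rounded samples that determine the $\rho_j(s)$.
\item The five statistics of every cell begun so far.
\item Running sums for the first $O(K)$ Karhunen--Lo\`eve coordinates of the current cell. Each coordinate is a combination of the final value of $D_i$ and an integral of $D_i$ against a function of $L^1$ norm $O(\ell^{-1/2})$.
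\item For each completed cell in $J_j$, $j\le T'/\tau$, the word $C_{\rho_j(s)}$ of Lemma \ref{gauss}(ii). It is computed when the cell ends, shortened when $\rho_j$ decreases, and erased at time $s_j+\delta$.
\end{enumerate}
Items (2) and (3) are computed from the step function through the samples, truncated at $\pm B$, with arithmetic of precision $B^{-3n}$. Each number takes $O(\log B)$ bits. By \eqref{small}, items (1)--(3) take $o(B)$ bits together. Given item (1), the logarithm of the number of values of item (4) is at most $(1+\eps)\sum_j(\tau/\ell)\rho_j(s)K\le(1+\eps)^2B$. For large $B$, any control read from this memory thus belongs to $\mathcal U_{(1+\eps)^3B}$.

Outside a negligible event, all computed numbers have errors at most $B^{-n/4}$. This suffices for Lemma \ref{gauss}(ii). Round the computed statistics down to $\vartheta+\ell^4\mathbb Z$, and average over $\vartheta\in[0,\ell^4]$. For some $\vartheta$, the rounded list then equals $S(t)$ outside a set of $dt\otimes\PP$-measure $O(B^{5-n/4})$.

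\emph{Step 2: the control.} Let $\hat\zeta$ be the rescaled reconstruction from the words at the final rates $\rho^*_j$, truncated at $\pm\ell^{m+2/5}$. Let it be zero at negative times. Define $u(t)$ as the projection onto $\U$ of
\begin{equation}\label{controller}
\E[A(t)|S(t)]+\E[\kappa(t)|S(t)]\,\hat\zeta(t-\delta),
\end{equation}
with both functions of $S(t)$ evaluated at the computed list.

Put $q=3q_0/(q_0-1)$ and take $n$ large. Lemma \ref{decomp} and \eqref{kapprox} give
\[
|u-u^*|(t)\le|\kappa(t)|\,|\hat\zeta-\zeta|(t-\delta)+e(t),\qquad\|e\|_{L^q(dt\otimes\PP)}=O(\ell^{m+3/4}).
\]
In particular $\|u-u^*\|_{L^q}=O(\ell^{m+2/5})$. By Lemma \ref{loss}, \eqref{gap}, \eqref{small} and H\"older's inequality,
\[
B^p(J(u)-V)\le(1+\eps)\,\E\int_\delta^T\tfrac12\Gamma^ua\kappa^2\,B^p|\hat\zeta-\zeta|^2(t-\delta)\,dt+o(1).
\]
Outside a negligible event, every cell $I\subset J_j$ satisfies
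\[
B^p\int_I|\hat\zeta-\zeta|^2dr\le(1+\eps)c_m\,\ell\,(\rho_j^*)^{-p}.
\]
Moreover $\E\sup_t|\Gamma^u-\Gamma|\to0$, and $w$ is continuous. Hence
\[
\limsup B^p(J(u)-V)\le(1+\eps)^2c_m(\fC(w)+\eps).
\]
Letting $\eps\to0$ completes the proof of (a).

\emph{Step 3: linear filters.} Assume \eqref{affine}, and take the deterministic $\rho_j$ for the weight $\E w$. Store $S^{\lin}(s)$, the exact running integrals of item (3), and the first $\lfloor\rho_j(s)K\rfloor$ coordinates of each cell in item (4). This is a linear memory of dimension at most $(1+\eps)B+o(B)$. Use \eqref{controller} with $S^{\lin}$ and the partial Karhunen--Lo\`eve sums, truncated as before. The band estimate in the proof of Lemma \ref{gauss}(ii) and \eqref{water} give $\sum_{i>\rho K}\sigma_i^2\xi_i^2\le(1+\eps)d_m(\rho K)^{-p}$ outside a negligible event. So Step 2 applies with $d_m$ in place of $c_m$.

If \eqref{affine} fails, take instead $\ell$ of order $1/B$, with $4(T/\ell+1)\le B$. Store only $S^{\lin}$, and let $u(t)$ be the projection of $\E[A(t)|S^{\lin}(t)]$ onto $\U$. Then $u-u^*=\cO(\ell^{m+1/2})$ by Lemma \ref{decomp}, and the loss is $O(B^{-p})$ by Lemma \ref{loss}. This proves (b).
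\end{proof}

\section{Application to Exactly Reducible Problems}

\subsection{Reducibility and Memory}

Call a problem \emph{reducible} if $v(t,x,\omega)$ is a function of $(t,x,\omega_1(t))$, as in \cite{LR03,SZ13}. For a reducible problem of class 1, the optimal feedback has the form $\bar u(t,x,x_1)$.

\begin{corollary}\label{cor}
Let (H1) and (H2) hold.
\begin{itemize}
\item[(i)] For a problem of class $m$, evaluate \eqref{kappa} at $t=T$ and $v=\phi$. If this explicit function of $\bx$ is not identically zero, then $\cL(B)$ and $\cL^{\lin}(B)$ have exact order $B^{-2m-1}$.
\item[(ii)] For a reducible problem of class 1, $\kappa(t)=e^{-\lambda\delta}\bar u_{x_1}(t,X(t),X_1(t))$ on $[\delta,T)$. Both losses have exact order $B^{-3}$, unless $\bar u$ is independent of $x_1$ at all these times.
\item[(iii)] For a problem of class 2, both losses are $O(B^{-5})$. If $\fC(w)>0$, the problem is not reducible.
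\end{itemize}
\end{corollary}

\begin{proof}
The Gaussian vector $\Xi_T(X)$ is nondegenerate, and so is $(X(t),X_1(t))$ for $t\ge\delta$. Since $\kappa$ is continuous, (i) follows from Theorem \ref{main}.

For (ii), apply Lemma \ref{local}(i) to $\omega=X$ and $\eta=\sqrt\ell\,1_{[t-\delta,t-\delta+\ell]}$. Almost surely we may take $h=\ell^{2/5}$ for small $\ell$. Dividing by $\ell^{3/2}$ and letting $\ell\to0$ gives the formula, and Theorem \ref{main} gives the rest.

A problem of class 2 is also of class 1, and its sensitivity for $m=1$ is zero. If it is reducible, (ii) shows that its feedback ignores the past on $[\delta,T)$. The same perturbation, divided by $\ell^{5/2}$, then shows that the sensitivity for $m=2$ vanishes. This proves (iii).
\end{proof}

For example, let $b=\mu_0x+\mu_1x_1+\mu_2x_2+u$, $f=f_1(t,y,z)-u^2/2$ and $\phi=\phi_0(x+\theta x_1)$. Assume (H1), $\phi_0''\not\equiv0$, and $\U=[-L,L]$ with $L$ large. The matching conditions of \cite{SZ13} read
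\begin{equation}\label{match}
\theta=\mu_2e^{\lambda\delta},\qquad \mu_1-\lambda\theta=\mu\theta,\qquad\text{where }\mu=\mu_0+\theta .
\end{equation}
Under them, $\Lambda=X+\theta X_1$ satisfies $d\Lambda=(\mu\Lambda+u)dt+dW^u$. The problem is thus reducible, and its HJB equation has one space variable. Yet $\kappa=\mu_2v_{xx}$. If $\mu_2\ne0$, achieving a loss $\eps$ therefore takes of order $\eps^{-1/3}$ bits. If instead $\mu_2=0\ne\mu_1$, the problem is of class 2 with $\kappa=e^{-\lambda\delta}\mu_1v_{xx}$. It is not reducible, but it takes only of order $\eps^{-1/5}$ bits.

\subsection{An Example in Closed Form}

Keep this drift and \eqref{match}, with $\mu>0$. Take $f=-u^2/2$ and $\phi=-\mu(x+\theta x_1)^2$. This example lies outside (H1). We admit the real controls with $|u(t)|\le C_0(1+\sup_{r\le t}|X(r)|)$, where $C_0$ is a fixed, sufficiently large constant.

\begin{theorem}
In this example, if $T/\delta\ge2$ is an integer, then
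\[
\lim B^3\cL(B)=\frac{64\mu^2\mu_2^2\delta^3(T-\delta)}{3\pi^4},\qquad
\lim B^3\cL^{\lin}(B)=\frac{2\mu^2\mu_2^2\delta^3(T-\delta)}{3\pi^4}.
\]
\end{theorem}

\begin{proof}
It\^o's formula for $\mu\Lambda^2$ gives the loss formula with $u^*=-2\mu\Lambda$, $g^u=\frac12|u-u^*|^2$, and $\Gamma^u$ the density process of $\PP^u$. The rest of Lemma \ref{loss} follows as before from the uniform linear growth. Formula \eqref{Du} holds with only the term $-2\mu\theta\eta_1(t)$. Hence Lemma \ref{local} holds with $m=1$, $\kappa=-2\mu\mu_2$, and the improved bound in (ii).

Section 3 now applies with one change. We project \eqref{controller} onto the interval with endpoints $\pm C_0(1+k_t)$. Here $k_t$ is the integer part of the largest of $\|\varphi\|$ and $|X(t_j)|$, $t_j\le t$, capped at $B$. This number takes $O(\log B)$ bits and is a function of $S^{\lin}(t)$. The resulting control is admissible and is $O(B)$, and the interval contains $u^*(t)$ outside a negligible event. The exceptional sets therefore still contribute $o(B^{-3})$ when $n$ is large.

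Thus both limits in Theorem \ref{main} hold with $w=2\mu^2\mu_2^2\Gamma$. Since $\Gamma$ is the density of $\PP^{u^*}$, the cost of an allocation is $2\mu^2\mu_2^2$ times the $\PP^{u^*}$-mean of $\int\rho(r+\delta,r)^{-3}dr$. On $[(i-1)\delta,i\delta]$, the constraint at $s=i\delta$ and Jensen's inequality show that this integral is at least $\delta^4$. Equality holds for $\rho=1/\delta$. Hence $\fC(w)=\fC(\E w)=2\mu^2\mu_2^2\delta^3T'$. Multiply by $c_1=32/(3\pi^4)$ and $d_1=1/(3\pi^4)$.
\end{proof}

\section{Conclusion}

For scalar recursive control problems with delay and additive noise that satisfy (H1) and (H2), we have found the limit of $B^{2m+1}\cL(B)$ over all finite-state controllers. It is governed by the sensitivity of the optimal feedback at the far edge of the delay window. Exact reducibility of the HJB equation does not make this sensitivity vanish.

Three cases are left open. For vector states we expect a matrix-valued allocation problem. For controlled or delayed diffusion coefficients, which include the portfolio model of \cite{SZ13}, our change of measure to Brownian motion is not available. For linear filters when \eqref{affine} fails, we have found the exponent but not the constant.

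\end{document}
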